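# Minimax rates for signal strength under fixed and random designs in binary link regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how accurately the mean squared link probability can be estimated from a binary network with $n$ nodes and $d$-dimensional covariates, when the link regression function is Hölder of known order $\beta\le1$. For i.i.d. covariates with a known density bounded above and below, and for $\beta\le d/4$, the minimax root mean squared error is of order $n^{-\gamma-\gamma^2}$, where $\gamma=4\beta/(4\beta+d)$. Matching bounds are also obtained for all other $\beta\le1$, and for nearly equispaced fixed designs, which are polynomially worse whenever $\beta<d/2$.

## 1. Introduction

Link regression explains an outcome attached to a pair of nodes by the covariates of the two nodes. Okuno and Yano (2020) studied a kernel smoother for a link regression function $f$ of Hölder order $\beta\le1$. They split its risk into a squared bias $\rho_1$, a variance $\rho_2$ due to the outcomes, and a variance $\rho_3$ due to the covariates. The last term vanishes under a fixed design, and under a random design it is negligible at the best bandwidth. The pointwise minimax rate is therefore the same in both designs, and is found by balancing $\rho_1$ against $\rho_2$.

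This paper shows that neither conclusion extends from the values of $f$ to the average of $f^2$, which we call the *signal strength*. For binary links, the expected link density minus the signal strength is the average of $f(1-f)$. This is the smallest mean squared error with which links can be predicted from the covariates. We consider both the average $\theta_n$ over the observed pairs and the average $\theta$ over a known covariate distribution.

Table 1 lists the minimax exponents. The main finding is the exponent $\gamma+\gamma^2$ in the random design. For $\beta<d/4$, balancing $\rho_1$ against $\rho_2$ suggests the larger exponent $3\gamma/2$, and our lower bound shows that the variance due to the covariates prevents every estimator from reaching it. Nevertheless, for all $\beta<d/2$, the links among $n$ random nodes give a faster rate than a fixed design. They even give a faster rate than $\binom n2$ links with independently drawn covariate pairs.

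| | $s\le 1/4$ | $1/4\le s\le 1/2$ | $1/2\le s\le1$ |
|---|---|---|---|
| Random design, $\theta_n$ | $\gamma+\gamma^2$ | $3\gamma/2$ | $1$ |
| Random design, $\theta$ | $\gamma+\gamma^2$ | $1/2+s$ | $1$ |
| Fixed design, $\theta_n$ | $2s$ | $2s$ | $1$ |
| Fixed design, $\theta$ | $s$ | $s$ | $s$ |
| Independent pairs, $\theta$ (classical) | $4s/(1+2s)$ | $4s/(1+2s)$ | $1$ |

*Table 1. The exponent $r$ of the minimax root mean squared error $n^{-r}$, where $s=\beta/d$ and $\gamma=4s/(1+4s)$. The first four rows are proved here under Conditions 2.1 and 2.2.*

Quadratic functionals are well understood for independent observations. With $N$ observations in dimension $D$ and a known design density, the rate is $N^{-\min\{4\beta/(4\beta+D),1/2\}}$ (Robins et al., 2008, 2009; see Bickel and Ritov, 1988, for densities). Taking $N\asymp n^2$ and $D=2d$ gives the last row of the table. It is also known that random designs can outperform grids in variance estimation, because they contain unusually close points (Wang et al., 2008; Robins et al., 2008; Shen et al., 2020).

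A network differs in that one close pair of nodes produces about $n$ close pairs of links. These all involve the same two nodes, and those nodes may be atypical. The exponent $\gamma+\gamma^2$ results from the competition between these two effects.

### 1.1. Notations

Let $\mathcal X=[0,1]^d$, with Euclidean norm $\|\cdot\|$ and maximum norm $\|\cdot\|_\infty$. We write $\mu(\phi)=\int\phi\,d\mu$, and $\delta_x$ is the point mass at $x$. When $1/h$ is an integer, $\mathcal C_h$ is the partition of $\mathcal X$ into cubes of side $h$, called cells, and $M_h:=n^2h^d$. Total variation distance and Kullback–Leibler divergence are denoted by TV and KL.

Positive constants $c,C$, including those implicit in $\lesssim$ and $\asymp$, depend only on $d$ and the constants in Conditions 2.1 and 2.2. All statements concern sufficiently large $n$.

## 2. Signal strength in nonparametric link regression

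We observe covariates $X=(X_1,\dots,X_n)$ in $\mathcal X$ and binary outcomes $Y_{ij}=Y_{ji}$ for $i\ne j$. Given $X$, the outcomes with $i<j$ are independent, with means $f(X_i,X_j)$. For a distribution $P$ on $\mathcal X$, the targets are
$$
\theta_n:=\frac1{n(n-1)}\sum_{i\ne j}f(X_i,X_j)^2,\qquad \theta:=(P\otimes P)(f^2).
$$

We first construct the estimators for the random design. A *weighting* on a set $G$ of nodes is a signed measure $\mu=\sum_{j\in G}w_j\delta_{X_j}$ whose weights depend only on the covariates in $G$. For distinct $i,i'\in G$, put
$$
\omega_{ii'}:=\frac{k_h(X_i,X_{i'})}{|G|(|G|-1)},\qquad k_h(x,x'):=\sum_{a\in\mathcal C_h}\frac{\mathbb 1_{x,x'\in a}}{P(a)}.
$$
For a weighting $\mu$ on nodes outside $G$, define
$$
\nu_{G,h}:=\sum_{i\ne i'\in G}\omega_{ii'}\delta_{X_i},\qquad
D_{G,h}(\mu):=\sum_{i\ne i'\in G}\omega_{ii'}\sum_jw_jY_{ij}Y_{i'j}.
$$
Divide the nodes by index into groups $G_0,G_1,G_2$, each of size at least $n/4$. For a weighting $\alpha$ on $G_0$ and bandwidths $h\le H$, set
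$$
\hat T(\alpha):=D_{G_1,h}(\alpha)+D_{G_2,H}(\alpha-\nu_{G_1,h}).\tag{1}
$$
The first term measures the signal strength at the few nodes that have a very close neighbour. The second uses the more numerous pairs at scale $H$ to correct for the difference between those nodes and typical ones.

To estimate $\theta_n$, take the *empirical weighting* $\alpha=|G_0|^{-1}\sum_{j\in G_0}\delta_{X_j}$. Let $\hat\theta_n$ be the average of (1) over the three cyclic relabellings of the groups, each with weight $|G_0|/n$.

To estimate $\theta$, split $G_0$ into nearly equal halves $G',G''$, and let $\pi(x)$ be the node of $G'$ nearest to $x$. Put $\hat\theta:=\hat T(\alpha)$ with the *neighbour weighting*
$$
\alpha=\sum_{j\in G'}P\{x:\pi(x)=j\}\,\delta_{X_j}+\frac1{|G''|}\sum_{i\in G''}\big(\delta_{X_i}-\delta_{X_{\pi(X_i)}}\big).
$$
This weighting is a nearest-neighbour control variate, as in Leluc et al. (2023) and Blanchet et al. (2023).

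### 2.1. Theoretical result

**Condition 2.1.** For known $0<\beta\le1$ and $L>0$, $f$ belongs to the class $\mathcal F(\beta,L)$ of symmetric functions $\mathcal X^2\to[0,1]$ satisfying $|f(x,y)-f(x',y)|\le L\|x-x'\|^\beta$.

**Condition 2.2.** The distribution $P$ is known and has a density $m$ with $0<l\le m\le u<\infty$. The design is of one of two types.

- **(a) Fixed design.** The covariates are deterministic, $\min_{i\ne j}\|X_i-X_j\|\ge c_Xn^{-1/d}$, and every point of $\mathcal X$ is within $C_Xn^{-1/d}$ of some $X_i$.
- **(b) Random design.** The covariates are i.i.d. from $P$.

**Theorem 2.1.** Assume Conditions 2.1 and 2.2 (b). Let $1/h$ and $1/H$ be integers with $n^{-2}\le h^d\le H^d\le n^{-1}$, and put
$$
B:=h^{4\beta}+\frac{H^{4\beta}}{M_h}+\frac1{M_hM_H}.
$$
Then, uniformly over $\mathcal F(\beta,L)$,
$$
\mathbb E|\hat\theta_n-\theta_n|^2\le CB,\qquad \mathbb E|\hat\theta-\theta|^2\le C\,(B+n^{-1-2\beta/d}).
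$$

To choose the bandwidths, recall that $s=\beta/d$ and $\gamma=4s/(1+4s)$, and define
$$
r_1:=\min\{\gamma,1/2\},\qquad r_2:=\min\{\gamma(1+r_1),1\}.
$$
Here $r_1$ is the classical exponent for a single row of the network, and $r_2$ is the first row of Table 1. Take
$$
H=1/\lceil n^{2(1-r_1)/d}\rceil,\qquad h=1/\lceil n^{2(1+r_1-r_2)/d}\rceil.\tag{2}
$$
These bandwidths are admissible because $0<r_2-r_1\le r_1\le1/2$. They satisfy
$$
H^{4\beta}\lesssim\frac1{M_H}\asymp n^{-2r_1},\qquad h^{4\beta}\lesssim\frac1{M_hM_H}\asymp n^{-2r_2}.\tag{3}
$$
The first $\lesssim$ is $\asymp$ when $s\le1/4$, and the second is $\asymp$ when $s\le1/2$. In particular, $B\asymp n^{-2r_2}$.

The resulting rates cannot be improved. For $T\in\{\theta_n,\theta\}$, let
$$
\mathcal R_n(T):=\inf_{\hat T}\sup_{f\in\mathcal F(\beta,L)}\{\mathbb E|\hat T-T|^2\}^{1/2},
$$
where the infimum is over all measurable functions of the covariates and outcomes.

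**Theorem 2.2.** Under Conditions 2.1 and 2.2 (b),
$$
\mathcal R_n(\theta_n)\asymp n^{-r_2},\qquad \mathcal R_n(\theta)\asymp n^{-r_2}+n^{-1/2-s}.
$$
In particular, both are of order $n^{-\gamma-\gamma^2}$ when $\beta\le d/4$.

To see the role of the covariates, apply the decomposition of Okuno and Yano (2020) to an arbitrary estimator $\hat T$ of $\theta$:
$$
\rho_1:=\sup_f|\mathbb E\hat T-\theta|^2,\quad
\rho_2:=\sup_f\mathbb E\operatorname{Var}[\hat T\mid X],\quad
\rho_3:=\sup_f\operatorname{Var}\mathbb E[\hat T\mid X].
$$

**Corollary 2.1.** Assume Conditions 2.1 and 2.2 (b), and let $\beta<d/4$. There is an estimator with $\rho_1+\rho_2\lesssim n^{-3\gamma}$, which is polynomially smaller than $\mathcal R_n(\theta)^2$. Every estimator with $\rho_1+\rho_2=o(\mathcal R_n(\theta)^2)$ has $\rho_3\gtrsim n^{-2\gamma-2\gamma^2}$.

The last theorem supplies the fixed-design benchmark.

**Theorem 2.3.** Under Conditions 2.1 and 2.2 (a), $\mathcal R_n(\theta_n)\asymp n^{-\min\{2s,1\}}$ and $\mathcal R_n(\theta)\asymp n^{-s}$.

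For example, take Lipschitz functions with $d=8$. The rate for $\theta_n$ is $n^{-1/4}$ in the fixed design and $n^{-4/9}$ in the random design, while the classical rate for independent pairs is $n^{-2/5}$.

The observed link density estimates the average of $f(X_i,X_j)$ with error $O(n^{-1})$. Hence, for $\beta<d/2$, the rates for $\theta_n$ are also the minimax rates for the irreducible prediction error, that is, the average of $f(1-f)$ over the observed pairs.

Supplement A discusses the closest earlier results, and Supplement B contains the proofs.

## 3. Conclusion

In binary link regression with $\beta\le1$ and $\beta<d/2$, the covariate design changes the minimax rate for the signal strength. When $\beta<d/4$, the variance due to random covariates enters the exponent itself. Our upper bounds use knowledge of $P$ and $\beta$, while the lower bounds remain valid without it. The rates for unknown $P$, and for $\beta>1$, are not determined here.

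---

# Supplementary material

## A. Comparison to earlier work

1. **Link regression.** Okuno and Yano (2020) and Graham et al. (2021) obtain minimax rates for $f$ itself, the latter with additional node effects. We use the smoothness class and the two designs of Okuno and Yano, with $P$ known and with an explicit covering requirement in the fixed design. We are not aware of an earlier minimax result for the signal strength in this model.

2. **Outcomes.** For normal outcomes with known variance $\sigma^2$, the statistic $Y_{ij}^2-\sigma^2$ is unbiased for $f(X_i,X_j)^2$, so $\theta_n$ is estimable at rate $n^{-1}$. Our lower bounds concern binary outcomes, for which squaring gives no information.

3. **Close pairs.** Averaging over pairs in a common small cell is taken from Robins et al. (2008). Mukherjee and Sen (2018) use related statistics in binary regression. Aronow and Lopatto (2026) and Dobriban et al. (2026) use two scales to estimate a constant variance from independent observations. In Aronow and Lopatto, the coarse scale provides a polynomial correction for $\beta>1$, and the exponent for $\beta\le1$ remains $r_1$. In (1), the coarse scale instead reduces a variance caused by links sharing nodes.

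4. **Lower bounds.** Comparing two priors is standard (Tsybakov, 2009). Bounding the cell occupancies follows Shen et al. (2020), the empty-cell argument for $n^{-1/2-s}$ goes back to Bakhvalov (1959), and the fixed-design prior adapts Wang et al. (2008). The new construction is in Step 1 of Supplement B.3. There, fine oscillations of $f$ are hidden by coarser oscillations whose amplitudes vary randomly from node to node.

## B. Proofs of main results

For a weighting $\mu=\sum_jw_j\delta_{X_j}$, write $\bar\mu:=\mu-P$. We say that $\mu$ has *size* $M$ if
$$
\mathbb E\sum_jw_j^2\le\frac CM,\qquad \mathbb E|\bar\mu(\phi)|^2\le\frac CM P(\phi^2)\quad\text{for all bounded measurable }\phi.\tag{4}
$$
By conditioning, the second bound also applies to a random $\phi$ that is independent of $\mu$, with $\mathbb EP(\phi^2)$ on the right.

For the lower bounds we use
$$
\psi(x):=\prod_{k=1}^d(1-|2x_k-1|)_+,\qquad \kappa(v):=\int\psi(x)\psi(x+v)\,dx,\qquad\kappa_0:=\kappa(0).
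$$
For a cell $a$, let $\Psi_a$ be $\psi$ rescaled from $[0,1]^d$ to $a$. Membership in $\mathcal F(\beta,L)$ will always follow from one observation. A function bounded by $A$, with Lipschitz constant at most $CA/h$, has Hölder constant at most $CAh^{-\beta}$, because $\min\{1,z\}\le z^\beta$.

### B.1. Supporting lemmas

Lemmas B.1–B.3 serve the upper bound and Lemmas B.4–B.6 the lower bounds. All except Lemma B.4 assume the random design.

**Lemma B.1.** Let $|G|\ge n/4$.

- (i) The empirical weighting on $G$ has size $n$.
- (ii) The neighbour weighting $\alpha$ on $G$ has size $n$. If $|\phi(x)-\phi(x')|\le2L\|x-x'\|^\beta$, then $\mathbb E|\bar\alpha(\phi)|^2\le Cn^{-1-2s}$.
- (iii) If $nh^d\le1$, then $\nu_{G,h}$ has size $M_h$, and $\mathbb E\nu_{G,h}(\phi)=P(\phi)$.

*Proof.* Part (i) is immediate.

For (ii), condition on the covariates in $G'$. The weights on $G'$ are differences between multinomial probabilities and frequencies, so their squares have expected sum at most $1/|G''|$. The squared weights on $G''$ sum to $1/|G''|$.

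Let $U\sim P$ be independent of the data. Conditionally, $\bar\alpha(\phi)$ is a centred average of $|G''|$ independent copies of $\phi(U)-\phi(X_{\pi(U)})$. Hence
$$
\mathbb E|\bar\alpha(\phi)|^2\le Cn^{-1}\,\mathbb E|\phi(U)-\phi(X_{\pi(U)})|^2.
$$
With respect to $P\otimes P$, the pair $(U,X_{\pi(U)})$ has density at $(y,x)$ equal to
$$
|G'|\big(1-P\{z:\|z-y\|<\|x-y\|\}\big)^{|G'|-1}\le n\exp(-cn\|x-y\|^d).
$$
Integration gives $\mathbb E\phi(X_{\pi(U)})^2\le CP(\phi^2)$ and $\mathbb E\|U-X_{\pi(U)}\|^{2\beta}\le Cn^{-2s}$. This proves (ii).

For (iii), $\nu_{G,h}(\phi)$ is a $U$-statistic with kernel $k(x,x')=\frac12\{\phi(x)+\phi(x')\}k_h(x,x')$ and mean $P(\phi)$. The function $\int k(x,x')P(dx')$ is the average of $\phi(x)$ and the $P$-mean of $\phi$ over the cell of $x$. Its second moment is therefore at most $P(\phi^2)$. Also, $(P\otimes P)(k^2)\le P(\phi^2)/(lh^d)$. The variance formula for $U$-statistics gives
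$$
\operatorname{Var}\nu_{G,h}(\phi)\le\Big\{\frac4{|G|}+\frac2{|G|(|G|-1)lh^d}\Big\}P(\phi^2)\le\frac C{M_h}P(\phi^2).
$$

Let $n_a$ count the nodes of $G$ in the cell $a$. In falling factorials, $\{n_a(n_a-1)\}^2=(n_a)_4+4(n_a)_3+2(n_a)_2$, and $\mathbb E(n_a)_k\le(unh^d)^k$. Thus
$$
\mathbb E\sum_a\{n_a(n_a-1)\}^2\le CM_h.\tag{5}
$$
Each node in $a$ has weight at most $C(n_a-1)/M_h$, so (5) gives the first bound in (4). ∎

**Lemma B.2.** If $\mu$ and $\mu'$ are weightings of sizes $M$ and $M'$ on disjoint sets of nodes, then $\mathbb E|(\bar\mu\otimes\bar\mu')(f^2)|^2\le C/(MM')$.

*Proof.* Apply (4) to $\mu$ with $\phi(x)=\bar\mu'(f(x,\cdot)^2)$. Then apply (4) to $\mu'$ for each $x$. ∎

**Lemma B.3.** Let $|G|\ge n/4$ and $nh^d\le1$, and let $\mu=\sum_jw_j\delta_{X_j}$ be a weighting on nodes outside $G$. Then
$$
\mathbb E[D_{G,h}(\mu)\mid X]=(\nu_{G,h}\otimes\mu)(f^2)-\mu(\Gamma_{G,h}),\qquad
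\mathbb E\operatorname{Var}[D_{G,h}(\mu)\mid X]\le\frac C{M_h}\mathbb E\sum_jw_j^2.
$$
Here the function $\Gamma_{G,h}$ depends only on $f$ and the covariates in $G$, and $0\le\Gamma_{G,h}\le Ch^{2\beta}\nu_{G,h}(1)$.

*Proof.* Put
$$
\Gamma_{G,h}(y):=\frac12\sum_{i\ne i'\in G}\omega_{ii'}\{f(X_i,y)-f(X_{i'},y)\}^2.
$$
Its bound follows from Condition 2.1. The formula for the mean follows from $zz'=\frac12(z^2+z'^2)-\frac12(z-z')^2$ and the symmetry of $\omega_{ii'}$.

Write $D_{G,h}(\mu)=\sum_{a,j}w_jS_{aj}$, where $S_{aj}$ is the sum of $\omega_{ii'}Y_{ij}Y_{i'j}$ over the pairs in the cell $a$. The $S_{aj}$ use disjoint sets of links, so they are independent given $X$. Moreover, $0\le S_{aj}\le Cn_a(n_a-1)/M_h$. The weights $w_j$ are independent of the counts $n_a$, so (5) completes the proof. ∎

**Lemma B.4.** Let $T\in\{\theta_n,\theta\}$. Let $\Pi_0,\Pi_1$ be priors on $\mathcal F(\beta,L)$, under which $f$ is independent of $X$. Suppose that the following hold conditionally on $X$, for all $X$ in an event of probability at least $1/2$:

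- the two mixture laws of the outcomes are within total variation distance $1/2$;
- the prior means of $T$ differ by at least $\Delta$;
- both prior variances of $T$ are at most $\Delta^2/256$.

Then $\mathcal R_n(T)\ge c\Delta$.

*Proof.* Fix such an $X$. An estimator $\hat T$ defines a test by selecting the nearer prior mean, and the two error probabilities of this test sum to at least $1/2$. Under either prior, $T$ is within $\Delta/4$ of its mean except with probability $1/16$. Thus the two probabilities of $|\hat T-T|\ge\Delta/4$ sum to at least $3/8$. Averaging over $X$ and the two priors gives $\mathcal R_n(T)^2\ge3\Delta^2/512$. ∎

For the last two lemmas, let $1/h$ and $1/H$ be any integers such that $h\le H$ and $nH^d\le Cn^{-c}$. Call two nodes *close* if they lie in the same cell of $\mathcal C_H$ and $\|X_i-X_{i'}\|_\infty<h$. Call a cell of $\mathcal C_H$

- *crowded* if it contains at least two nodes;
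- *twin* if it contains exactly two nodes and they are close;
- *bad* if it contains at least three nodes, two of which are close.

Put $\chi:=\sum_{a\in\mathcal C_H}\Psi_a^2$.

**Lemma B.5.** There are constants $K,C$ and an event $\mathcal E$ of probability at least $1/2$ on which the following hold:

- every cell contains at most $K$ nodes;
- $n^{-1}\sum_i\chi(X_i)\ge l\kappa_0/2$;
- the numbers of crowded, twin and bad cells are at most $CM_H$, $CM_h$ and $CM_hM_H/n$, respectively.

*Proof.* The first property fails with probability at most $n(unH^d)^K$, which tends to zero for a large constant $K$. The second fails with probability $o(1)$ by Chebyshev's inequality, since $P(\chi)\ge l\kappa_0$ and $0\le\chi\le1$. Counting pairs and triples of nodes bounds the three expected numbers of cells by $Cn^2H^d$, $Cn^2h^d$ and $Cn^3h^dH^d$. Apply Markov's inequality to each, with failure probability $1/10$. ∎

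Order the cells of $\mathcal C_H$. A *block prior* has the form $f=1/2+g$, where
$$
g(x,y)=g(y,x)=\Psi_a(x)\Psi_b(y)Z_{ab}(x,y)\qquad(x\in a,\ y\in b,\ a<b),\tag{6}
$$
and $g=0$ when $x$ and $y$ share a cell.

**Lemma B.6.** Fix $X\in\mathcal E$ and $T\in\{\theta_n,\theta\}$. There are numbers $\lambda_{ab}=\lambda_{ba}\ge0$ satisfying
$$
c\le\sum_{a\ne b}\lambda_{ab}\le1,\qquad \max_a\sum_{b\ne a}\lambda_{ab}\le C/n,
$$
with the following property. Suppose that the $Z_{ab}$ are independent centred random functions bounded by $1/4$, and that $\mathbb EZ_{ab}(x,y)^2=e_{ab}=e_{ba}$ does not depend on $(x,y)$. Then, under the prior,
$$
\mathbb ET=\frac14+\sum_{a\ne b}\lambda_{ab}e_{ab},\qquad\operatorname{Var}T\le Cn^{-2}.
$$

*Proof.* We have $T=1/4+\Lambda(g+g^2)$, where $\Lambda$ is $P\otimes P$ or the empirical distribution of the pairs $(X_i,X_j)$ with $i\ne j$. In both cases, $\Lambda(a\times b)\le C/n^2$ and $\Lambda(a\times\mathcal X)\le C/n$.

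Put $\lambda_{ab}:=\Lambda(\Psi_a^2\otimes\Psi_b^2)$. Pairs within a common cell have total mass $O(1/n)$, so $\sum_{a\ne b}\lambda_{ab}\ge(l\kappa_0/2)^2-C/n$. The upper bounds on the $\lambda_{ab}$ and the formula for the mean are immediate. Independence gives $\operatorname{Var}T\le4\sum_{a<b}\Lambda(a\times b)^2\le C/n^2$. ∎

### B.2. Proof of Theorem 2.1

Let $\alpha$ be the empirical or the neighbour weighting on $G_0$. Abbreviate $\nu=\nu_{G_1,h}$, $\nu'=\nu_{G_2,H}$, $\Gamma=\Gamma_{G_1,h}$ and $\Gamma'=\Gamma_{G_2,H}$. By Lemma B.1, the independent weightings $\alpha,\nu,\nu'$ have sizes $n,M_h,M_H$, and $1\le M_h\le M_H\le n$. Put $q(x):=\int f(x,y)^2P(dy)$.

**Step 1: Bounding the conditional variance.** Lemma B.3 gives
$$
\mathbb E\operatorname{Var}[\hat T(\alpha)\mid X]\le\frac C{M_hn}+\frac C{M_H}\Big(\frac1n+\frac1{M_h}\Big)\le\frac C{M_hM_H}.
$$

**Step 2: Bounding the conditional mean.** By the same lemma,
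$$
\mathbb E[\hat T(\alpha)\mid X]=(\nu\otimes\alpha+\nu'\otimes\alpha-\nu'\otimes\nu)(f^2)-\alpha(\Gamma)-(\alpha-\nu)(\Gamma').
$$
Expand each weighting around $P$. Since $f$ is symmetric, the terms $\bar\nu(q)$ and $\bar\nu'(q)$ cancel, leaving
$$
\begin{aligned}
\mathbb E[\hat T(\alpha)\mid X]-\theta-2\bar\alpha(q)
={}&(\bar\nu\otimes\bar\alpha+\bar\nu'\otimes\bar\alpha-\bar\nu'\otimes\bar\nu)(f^2)\\
&-\{P(\Gamma)+\bar\alpha(\Gamma)\}-\{\bar\alpha(\Gamma')-\bar\nu(\Gamma')\}.
\end{aligned}
$$
The first term has second moment at most $C/(M_hM_H)$ by Lemma B.2.

By (4), both $\mathbb E\nu(1)^2$ and $\mathbb E\nu'(1)^2$ are bounded. Hence $\mathbb E\sup\Gamma^2\le Ch^{4\beta}$ and $\mathbb E\sup\Gamma'^2\le CH^{4\beta}$. Now $\Gamma$ is independent of $\alpha$, and $\Gamma'$ is independent of $(\alpha,\nu)$. So (4) bounds the second moments of the two braces by $Ch^{4\beta}$ and $CH^{4\beta}/M_h$. Together with Step 1, this gives
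$$
\mathbb E|\hat T(\alpha)-\theta-2\bar\alpha(q)|^2\le CB.\tag{7}
$$

**Step 3: Passing to the two targets.** The function $q$ has Hölder constant $2L$. For the neighbour weighting, Lemma B.1 (ii) and (7) therefore give the bound for $\hat\theta$.

For the empirical weightings, averaging (7) over the three relabellings gives
$$
\mathbb E\Big|\hat\theta_n-\theta-\frac2n\sum_i\{q(X_i)-\theta\}\Big|^2\le CB.
$$
The difference $\theta_n-\theta-\frac2n\sum_i\{q(X_i)-\theta\}$ is a degenerate $U$-statistic with a bounded kernel. Its second moment is at most $Cn^{-2}\le CB$. ∎

### B.3. Proof of Theorem 2.2

The upper bounds follow from Theorem 2.1 and (3). For the lower bounds, let $h,H$ be as in (2), and let $\tau\in\{0,1\}$ index the two priors. We use a small constant $0<\varepsilon\le1/16$, on which the constants $c,C$ do not depend.

**Step 1: The bound $n^{-\gamma-\gamma^2}$ for $s<1/4$.** Here $nH^d\asymp n^{2\gamma-1}$ with $\gamma<1/2$, so Lemmas B.5 and B.6 apply.

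*The priors.* Define a random function by
$$
W(x,y):=\sum_{k,k'\in\mathbb Z^d}\zeta_{kk'}\,\psi(x/h-k-V)\,\psi(y/h-k'-V'),
$$
where the $\zeta_{kk'}$ are uniform signs, $V$ and $V'$ are uniform on $[0,1]^d$, and all are independent. At most one summand is nonzero at any point. Hence $|W|\le1$, and $W$ has Lipschitz constant at most $C/h$. Also, $-W$ has the same law as $W$, and
$$
\mathbb E\,W(x,y)W(x',y')=\kappa\Big(\frac{x-x'}h\Big)\kappa\Big(\frac{y-y'}h\Big).\tag{8}
$$

Let the $W_{ab}$ be copies of $W$, the $\xi_{ab}$ uniform signs, and the $\eta_a$ variables with density $p(z)=\cos^2(\pi z/2)$ on $[-1,1]$, all independent. Put $A_H:=\varepsilon H^\beta$ and $A_h:=\varepsilon^2h^\beta$. Let $\Pi_\tau$ be the block prior (6) with
$$
Z_{ab}:=A_H\sqrt{3+\eta_a+\eta_b}\;\xi_{ab}+\tau A_hW_{ab}.\tag{9}
$$
The two resulting parts of $g$ vanish on the boundaries of the blocks $a\times b$. They are bounded by $3A_H$ and $A_h$, and have Lipschitz constants at most $CA_H/H$ and $CA_h/h$. Thus $|g|\le1/4$, and both priors are supported on $\mathcal F(\beta,L)$ when $\varepsilon$ is small.

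*Separation of the targets.* Fix $X\in\mathcal E$. Conditionally on $\eta$, Lemma B.6 applies with
$$
e_{ab}=A_H^2(3+\eta_a+\eta_b)+\tau A_h^2\kappa_0^2.
$$
The prior means of either target therefore differ by at least $cA_h^2\ge c\varepsilon^4n^{-\gamma-\gamma^2}$. The prior variances are at most
$$
Cn^{-2}+4A_H^4\sum_a\Big(\sum_{b\ne a}\lambda_{ab}\Big)^2\le C(n^{-2}+n^{-1-2\gamma})=o(n^{-2\gamma-2\gamma^2}).
$$

*Shifting the amplitudes.* For a twin cell $a$ with nodes $i,i'$, put
$$
t_a:=\frac{A_h^2}{A_H^2}\,\kappa_0\,\kappa\Big(\frac{X_i-X_{i'}}h\Big)\in[0,1].
$$
For all other cells put $t_a:=0$. The shift $t$ depends on $X$, but it is only a device for comparing the mixtures and does not enter the priors.

Let $Q_\tau(\eta)$ be the law of the outcomes given $X$ and $\eta$ under (9). It is well defined for all $\eta_a\in[-1,2]$, where we still have $|g|\le1/4$. The triangle inequality and contraction of total variation give
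$$
\operatorname{TV}\big(\mathbb E_\eta Q_1(\eta),\mathbb E_\eta Q_0(\eta)\big)\le\sup_{\eta:\,|\eta_a|\le1}\operatorname{TV}\big(Q_1(\eta),Q_0(\eta+t)\big)+\operatorname{TV}\big(\mathcal L(\eta+t),\mathcal L(\eta)\big),\tag{10}
$$
where $\mathcal L$ denotes the law of a random vector.

For the second term, note that
$$
\int\big\{\sqrt{p(z-t_a)}-\sqrt{p(z)}\big\}^2dz\le t_a^2\int\{(\sqrt p)'\}^2=\pi^2t_a^2/4.
$$
Squared Hellinger distance is subadditive over products and dominates squared total variation. By Lemma B.5 and (3), the square of the second term in (10) is at most
$$
C\sum_at_a^2\le C\varepsilon^4M_hh^{4\beta}/H^{4\beta}\le C\varepsilon^4.\tag{11}
$$

*Comparing the blocks.* Under both $Q_1(\eta)$ and $Q_0(\eta+t)$, links within a cell are independent fair coins, and links in different blocks are independent.

Consider two occupied cells $a<b$, and let $E$ be the set of links between them, so that $|E|\le K^2$. For $e=(i,j)\in E$, put $\phi_e=\Psi_a(X_i)\Psi_b(X_j)$ and $W_e=W_{ab}(X_i,X_j)$. The probability that $(2Y_e-1)_{e\in E}=z$ is
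$$
F_z(v,w):=2^{-|E|}\,\mathbb E\prod_{e\in E}\big\{1+2z_e\phi_e(\sqrt v\,\xi_{ab}+\sqrt w\,W_e)\big\}.\tag{12}
$$
Put $v_0:=A_H^2(3+\eta_a+\eta_b)$. The arguments $(v,w)$ are $(v_0,A_h^2)$ under $Q_1(\eta)$, and $(v_0+A_H^2(t_a+t_b),0)$ under $Q_0(\eta+t)$. There are three cases.

1. *Neither cell contains a close pair.* Then $t_a=t_b=0$. Two distinct links cannot lie in the same open box of side $h$ in the definition of $W_{ab}$. Given $\xi_{ab},V,V'$, the $W_e$ are therefore independent and centred. So (12) does not depend on $w$, and the two laws agree.

2. *One cell is twin and the other contains a single node.* There are two links. Their law is determined by their means, which equal $1/2$, and their covariance. Let $i,i'$ be the nodes of the twin cell. By (8), the covariance is
$$
\phi_e\phi_{e'}\Big\{v+w\,\kappa_0\,\kappa\Big(\frac{X_i-X_{i'}}h\Big)\Big\}.
$$
By the definition of $t$, this is the same under both laws. Hence the two laws agree.

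3. *One cell is bad, or one is twin and the other crowded.* By Lemma B.5, there are at most $CM_hM_H$ such blocks. Since $\xi_{ab}$ and $W_{ab}$ are independent and symmetric, all odd powers of $\sqrt v$ and $\sqrt w$ vanish in (12). Thus $F_z$ is a polynomial in $(v,w)$, with degree and coefficients bounded in terms of $K$. The two arguments lie in $[0,1]^2$ and differ by at most $2A_h^2$ in each coordinate, so the probabilities differ by at most $CA_h^2$. Every probability is at least $4^{-K^2}$. The $\chi^2$-divergence of the block, and hence its KL divergence, is therefore at most $CA_h^4$.

These cases cover all blocks. Summing over them and using (3), we obtain
$$
\operatorname{KL}\big(Q_1(\eta),Q_0(\eta+t)\big)\le CM_hM_HA_h^4\le C\varepsilon^8.
$$
By Pinsker's inequality and (11), the right side of (10) is at most $C\varepsilon^2$. For small $\varepsilon$, Lemma B.4 gives $\mathcal R_n(T)\gtrsim n^{-\gamma-\gamma^2}$ for both targets.

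**Step 2: The bound $n^{-3\gamma/2}$ for $1/4\le s<1/2$.** Now $r_2=3\gamma/2<1$, $nh^d\asymp n^{2r_2-2}$ and $h^{4\beta}\asymp1/(nM_h)$. Apply Lemmas B.5 and B.6 with both scales equal to $h$. Use the block priors on $\mathcal C_h$ with $Z_{ab}=\tau A\xi_{ab}$ and $A=\varepsilon h^\beta$. They are supported on $\mathcal F(\beta,L)$ for small $\varepsilon$.

On $\mathcal E$, the prior means of either target differ by at least $cA^2\ge c\varepsilon^2n^{-r_2}$. The prior variances are $O(n^{-2})=o(n^{-2r_2})$.

A block with a single link is a fair coin under both priors. Every other nonempty block involves a crowded cell, so there are at most $CnM_h$ of them. Their probabilities are $F_z(A^2,0)$ and $F_z(0,0)$, so each contributes at most $CA^4$ to the KL divergence, as in case 3. The total is at most $C\varepsilon^4$, and Lemma B.4 gives $\mathcal R_n(T)\gtrsim n^{-r_2}$.

**Step 3: The bound $n^{-1}$.** Take $f\equiv1/2+\tau\varepsilon/n$. The KL divergence is at most $2\varepsilon^2$, and the values of either target differ by at least $\varepsilon/n$. Lemma B.4 gives $\mathcal R_n(T)\gtrsim n^{-1}$ in either design. This settles the bound $n^{-r_2}$ for $s\ge1/2$.

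**Step 4: The bound $n^{-1/2-s}$ for $\theta$.** Let $h_0=1/\lceil(2n)^{1/d}\rceil$ and $A=\varepsilon h_0^\beta$. With independent uniform signs $\xi_a$, put
$$
f(x,y)=\tfrac12+g_0(x)+g_0(y),\qquad g_0=A\sum_{a\in\mathcal C_{h_0}}\xi_a\Psi_a.\tag{13}
$$
For small $\varepsilon$ we have $f\in\mathcal F(\beta,L)$. Writing $S=P(g_0)\in[-1/4,1/4]$, we find
$$
\theta=\tfrac14+2P(g_0^2)+2S+2S^2.
$$
Here $P(g_0^2)$ does not depend on the signs, and $S\mapsto2S+2S^2$ has derivative at least $1$ on $[-1/4,1/4]$.

At least $n$ cells contain no node. Given the data and all the other signs, the signs of these cells remain independent and uniform. Since $P(\Psi_a)\ge c/n$, the conditional variance of $S$, and hence that of $\theta$, is at least $cA^2/n$. This bounds the Bayes risk from below, so $\mathcal R_n(\theta)\gtrsim n^{-1/2-s}$.

Finally, the last assertion of the theorem and the second row of Table 1 follow from
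$$
\frac12+s-\gamma-\gamma^2=\frac{(1-2\gamma)(2-\gamma-2\gamma^2)}{4(1-\gamma)},\qquad
\frac{3\gamma}2-\frac12-s=\frac{(4s-1)(1-2s)}{2(1+4s)}.\qquad∎
$$

### B.4. Proof of Corollary 2.1

Take the uncorrected statistic $D_{G_1,h}(\alpha)$, with the empirical weighting on $G_0$ and $h^d\asymp n^{-3/(1+4s)}$. Lemmas B.1 and B.3 require only $nh^d\le1$. They give $\rho_1\le Ch^{4\beta}$ and $\rho_2\le C/(nM_h)$, and both bounds are of order $n^{-3\gamma}$. Since $\gamma<1/2$, we have $3\gamma>2\gamma+2\gamma^2$.

The second assertion follows from Theorem 2.2, because $\mathcal R_n(\theta)^2\le\rho_1+\rho_2+\rho_3$ for every estimator. ∎

### B.5. Proof of Theorem 2.3

**Step 1: Upper bounds.** Let $i^*$ be a nearest other node of $i$, and write $f_{ij}=f(X_i,X_j)$. Applying the covering condition to a point at distance $2C_Xn^{-1/d}$ from $X_i$ shows that $\|X_i-X_{i^*}\|\le3C_Xn^{-1/d}$. By the separation condition, each node equals $i^*$ for at most $C$ indices $i$.

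For $i\ne j$ with $j\ne i^*$ and $i\ne j^*$, put
$$
U_{ij}:=Y_{ij}Y_{i^*j}+Y_{ij}Y_{ij^*}-Y_{i^*j}Y_{ij^*}.
$$
For the remaining $O(n)$ pairs put $U_{ij}:=0$. In the first case the three links are distinct, so
$$
\mathbb EU_{ij}=f_{ij}^2-(f_{ij}-f_{i^*j})(f_{ij}-f_{ij^*})=f_{ij}^2+O(n^{-2s}).
$$
Each link enters at most $C$ of the $U_{ij}$. For any weights $0\le w_i\le C/n$, it follows that
$$
\mathbb E\Big|\sum_{i,j}w_iw_j(U_{ij}-f_{ij}^2)\Big|^2\le C(n^{-4s}+n^{-2}).
$$
For $w_i=1/n$, we have $\sum w_iw_jf_{ij}^2=\theta_n+O(n^{-1})$. If instead $w_i$ is the $P$-mass of the Voronoi cell of $X_i$, the covering condition gives $w_i\le C/n$ and $\sum w_iw_jf_{ij}^2=\theta+O(n^{-s})$. Since $s\le1$, both upper bounds follow.

**Step 2: Lower bound for $\theta_n$.** The bound $n^{-1}$ was proved in Step 3 of Supplement B.3, so let $s<1/2$. Put $h_1=c_Xn^{-1/d}/2$, $A=\varepsilon h_1^\beta$ and $\Phi_i(x)=(1-\|x-X_i\|/h_1)_+$. With independent uniform signs $\xi_{ij}=\xi_{ji}$, take
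$$
f(x,y)=\tfrac12+\tau A\sum_{i\ne j}\xi_{ij}\Phi_i(x)\Phi_j(y).
$$
The $\Phi_i$ are positive on disjoint sets, so $f\in\mathcal F(\beta,L)$ for small $\varepsilon$. Under both priors the outcomes are independent fair coins. The prior means of $\theta_n$ differ by $A^2$, and the prior variances are at most $CA^2/n^2=o(A^4)$. Lemma B.4 gives $\mathcal R_n(\theta_n)\gtrsim n^{-2s}$.

**Step 3: Lower bound for $\theta$.** In (13), set $\xi_a=1$ on the empty cells and $\xi_a=0$ on the others. The outcomes then have the same law as under $f\equiv1/2$, while $\theta$ exceeds $1/4$ by at least $2S\gtrsim n^{-s}$. Lemma B.4 completes the proof. ∎
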